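\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[text={7.0in,9.5in},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{re}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Markovian Switching of Mutation Rates on Networks with Any Number of Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replicator-mutator dynamic with a randomly switched mutation rate was introduced by Vlasic, who obtained positive recurrence for two types with unequal payoffs, two environments, and suitably chosen transition rates. Here the number of types is arbitrary and the payoff matrix is $\Id+\e A$, where $A$ is the weight matrix of a directed network. Suppose the network is strongly connected and has no nontrivial equitable partition. Then, for all but finitely many $\e$, and for every irreducible finite Markov chain that uses at least two mutation rates, the process has finitely many ergodic measures. They are absolutely continuous, their number and supports do not depend on the transition rates, and the law of the process converges to a mixture of them exponentially fast in total variation. The invariant measure is unique if, in addition, one of the mutation rates has a globally attracting equilibrium. If either assumption on the network fails, there is a singular invariant measure for every $\e$, and an example shows that exceptional values of $\e$ can occur.
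\end{abstract}

\section{Introduction}
The replicator-mutator dynamic describes a population whose members reproduce according to their payoffs and sometimes change type. Nowak, Komarova, and Niyogi \cite{NKN} used it for competing grammars, and it was later applied to behavior in social networks \cite{OS}, where the types are the nodes of a weighted graph. Its long-run behavior is sensitive to the mutation rate. Equilibria bifurcate already for two types \cite{KL}, and larger directed networks have Hopf bifurcations and limit cycles \cite{PCL}.

Vlasic \cite{V} modeled a changing environment by letting a Markov chain switch the mutation rate. That paper treats two types, with cross payoffs $b_1$ and $b_2$, and two mutation rates, one on each side of the bifurcation point. Its main result \cite[Theorem 3.19]{V} is positive recurrence when $b_1\neq b_2$ and the transition rates are chosen suitably. The arguments rely on the order of the fixed points in the unit interval, so they do not apply to larger networks.

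The present paper allows any number of types, any finite number of environments, and every irreducible choice of transition rates. The condition that replaces $b_1\neq b_2$ is that the network has no nontrivial equitable partition. Write the payoff matrix as $\Id+\e A$, and assume that at least two mutation rates occur. For a strongly connected network with no such partition, and for all but finitely many $\e$, Theorem \ref{main} shows that the process is absorbed in one of finitely many sets. These sets depend on the environment only through the smallest and largest mutation rates. Each carries one invariant measure, which has a density and is approached exponentially fast. There is only one such set when some mutation rate between the two extremes has a globally attracting equilibrium, as in \cite{V}. Neither assumption on the network can be removed (Corollary \ref{iff}), nor can the exceptional values of $\e$ (Remark \ref{exception}).

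For two types with $b_1\ne b_2$ there are no exceptional values, and the restriction on the transition rates in \cite{V} disappears. This also corrects \cite[Proposition 3.17]{V}: the second recurrent region asserted there does not exist (Corollary \ref{two}).

The closest general results concern randomly switched vector fields. Bakhtin and Hurth \cite{BH} and Bena\"im, Le Borgne, Malrieu, and Zitt \cite{BLMZ} derive unique ergodicity from a H\"ormander bracket condition at an accessible point. Bena\"im, Colonius, and Lettau \cite{BCL} describe the supports of invariant measures by invariant control sets. Bena\"im, Hurth, and Strickler \cite{BHS}, extending work of Li, Liu, and Cui, use an equilibrium to pass from the weak bracket condition to exponential convergence. Hurth and Kuehn \cite{HK} classify switched normal forms in dimensions one and two. Section \ref{general} is assembled from the ideas of these papers. For two types the bracket condition only says that the fields have no common zero, and uniqueness could then be read from \cite[Corollary 2.7]{BHS}.

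The new step is to verify the bracket condition, which the general theory takes as a hypothesis, at every point of a simplex of arbitrary dimension, when the noise acts through a single scalar parameter. Brackets of replicator fields were studied in \cite{RK}, with controls acting on the fitness. It is well known that equitable partitions produce invariant subspaces and obstruct controllability \cite{SGP,RJME}. Section \ref{inequality} shows that, for this model on a strongly connected network, there is no other obstruction apart from finitely many values of $\e$.

\subsection{Preliminary on Markov Chains and Lie Brackets}
Throughout, $r(t)$ is an irreducible continuous-time Markov chain on $I=\{1,\dots,N\}$ with generator $Q=(q_{ii'})$. An \emph{itinerary} is a finite sequence of states in which every transition has a positive rate. On the event that $r$ follows a given itinerary during $[0,t]$, the times spent in its successive states have a density on the simplex of nonnegative vectors with sum $t$. This density is bounded below by a positive constant, uniformly for bounded $t$. By irreducibility, any sequence of states in which consecutive terms differ can be completed, by inserting states, to an itinerary with prescribed first and last states.

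For a Lie algebra $\mathcal L$ of real-analytic vector fields on an open subset of a $p$-dimensional affine space, write $\mathcal L(x)=\{X(x):X\in\mathcal L\}$. The following classical facts will be used; see \cite{Na,Kr,Ju}.
\begin{enumerate}[(F1)]
\item (Nagano) Through each point passes an embedded analytic manifold $\mathcal N$, called an integral manifold, with $T_z\mathcal N=\mathcal L(z)$ for all $z\in\mathcal N$.
\item The function $\dim\mathcal L(x)$ is lower semicontinuous, and it is constant along the integral curves of members of $\mathcal L$. This includes holomorphic fields on $\C^n=\R^{2n}$.
\item (Krener) If $\mathcal L$ is generated by two fields with flows $\Phi^\pm$, and $\dim\mathcal L(x)=p$, then for some signs $\sigma_1,\dots,\sigma_p$ the map $(t_1,\dots,t_p)\mapsto\Phi^{\sigma_p}_{t_p}\cdots\Phi^{\sigma_1}_{t_1}(x)$ has an invertible derivative at some point of $(0,\infty)^p$.
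\item (Chow--Rashevskii) If $\dim\mathcal L(x)=p$ on a connected open set, then any two of its points are joined inside it by finitely many arcs of integral curves of the generators, run forward or backward.
\end{enumerate}

The coordinatewise product of vectors is written $v\circ w$, and powers of vectors are also taken coordinatewise. The indicator vector of a set $S$ is $\one_S$, and $\one=(1,\dots,1)$. Invariant measures are probability measures, and $\|\cdot\|_{TV}$ is the total variation norm.

\section{Results}

\subsection{Replicator-Mutator Dynamic on a Network}
A \emph{network} on $n\geq2$ types is a nonnegative matrix $A=(a_{jk})$ with zero diagonal and positive row sums $d_j=\sum_k a_{jk}$. It is \emph{strongly connected} if $A$ is irreducible. The payoff matrix and the matrix of mutation targets are
$$
B=\Id+\e A,\qquad M_{jk}=a_{jk}/d_j ,
$$
where the \emph{coupling strength} $\e$ lies in $(0,1/\max a_{jk})$. For a mutation rate $\mu\in[0,1]$ the mutation matrix is $(1-\mu)\Id+\mu M$. This is the model of \cite[Section 2.1]{V}, with the common scale of the off-diagonal payoffs made explicit. The matrix $M$ does not depend on $\e$.

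Put $G_0(x)=x\circ Bx$, $G_1(x)=M^TG_0(x)$, and $\phi(x)=x\cdot Bx$. The dynamic is
\begin{equation}\label{field}
\dot x=F_\mu(x):=(1-\mu)G_0(x)+\mu G_1(x)-\phi(x)x .
\end{equation}
These fields are tangent to $\mathcal H=\{x:\sum_jx_j=1\}$ and leave the simplex $\Delta=\mathcal H\cap[0,1]^n$ forward invariant. Let $\mathcal F$ be the Lie algebra on $\mathcal H$ generated by $F_0$ and $F_1$. Since $F_\mu$ is affine in $\mu$, any two different mutation rates generate $\mathcal F$.

\begin{de}
A partition of the types is \textbf{equitable} if, for all classes $S$ and $T$, possibly equal, each of the sums $\sum_{k\in S}a_{jk}$ and $\sum_{k\in S}a_{kj}$ is constant over $j\in T$. It is \textbf{nontrivial} if some class has more than one element. The vectors that are constant on the classes of an equitable partition form a \textbf{balanced subspace}.
\end{de}

Equivalently, the space $V$ of class-constant vectors is balanced when it is invariant under $A$ and $A^T$. In that case $d=A\one\in V$, so $V$ is invariant under $M^T$, and $\Delta\cap V$ is forward invariant under every $F_\mu$. The intersection of two balanced subspaces is balanced. Hence there is a smallest one, denoted $V_*$, and $V_*=\R^n$ exactly when there is no nontrivial equitable partition. This holds, for example, if the $d_j$ are distinct. For $n=2$ it is the condition $b_1\neq b_2$, where $b_1=B_{12}$ and $b_2=B_{21}$.

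\subsection{Markovian Switching Among Several Mutation Rates}
Fix $\mu_1,\dots,\mu_N\in[0,1]$, and assume throughout that
$$
\mu_-:=\min_i\mu_i<\mu_+:=\max_i\mu_i .
$$
The switched process is
\begin{equation}\label{process}
Y(t)=\big(x(t),r(t)\big)\in\Delta\times I,\qquad \dot x(t)=F_{\mu_{r(t)}}\big(x(t)\big).
\end{equation}
Its law from $(x,i)$ is $P_{x,i}$, and its transition kernel is $P_t$. The process is Feller, because $x(t)$ depends continuously on $x(0)$ for each path of $r$.

\begin{de}
A \textbf{trap} is a nonempty closed subset of $\Delta$ that is forward invariant under $F_{\mu_-}$ and $F_{\mu_+}$. It is \textbf{minimal} if it contains no other trap. The smallest trap containing $x$ is denoted $\mathcal R(x)$.
\end{de}

Thus $\mathcal R(x)$ is the closure of the set reached from $x$ by following the two fields alternately. By compactness every trap contains a minimal one. Distinct minimal traps are disjoint, and $\mathcal R(x)=\Gamma$ for every point $x$ of a minimal trap $\Gamma$. The minimal traps are the compact invariant control sets of \cite{BCL}. Their definition does not involve $Q$.

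\section{Long-Run Behavior}

Section \ref{general} reduces the long-run behavior to a condition on $\mathcal F$. Section \ref{inequality} verifies that condition and proves the main theorem. Section \ref{equality} considers networks with a nontrivial equitable partition.

\subsection{General Behavior}\label{general}

Let $V$ be a balanced subspace of dimension $m$, and put $\Sigma=\Delta\cap V$. The main case is $V=\R^n$ and $\Sigma=\Delta$. In this subsection, interiors and Lebesgue measure refer to $\mathcal H\cap V$. The \emph{bracket condition} holds on $\Sigma$ if $\dim\mathcal F(x)=m-1$ for every $x\in\Sigma$. When $m=1$ the set $\Sigma$ is a point and the statements below reduce to facts about finite Markov chains, so the proofs take $m\geq2$.

\begin{lemma}\label{reach}
Every trap is forward invariant under $F_\mu$ for all $\mu\in[\mu_-,\mu_+]$. If $x\in\Sigma$ and an open set $O$ meets $\mathcal R(x)$, then there are $t,\delta>0$ and a neighborhood $U$ of $x$ in $\Sigma$ such that $P_t\big((z,i),O\times\{i'\}\big)\geq\delta$ for all $z\in U$ and $i,i'\in I$.
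\end{lemma}
\begin{proof}
The field $F_\mu$ is a convex combination of $F_{\mu_-}$ and $F_{\mu_+}$, so the first claim follows from the Lie--Trotter product formula. For the second, choose an alternating concatenation of the two flows, of total duration $t>0$, that takes $x$ into $O$. Complete the corresponding sequence of states to an itinerary from $i$ to $i'$. The endpoint stays in $O$ if the starting point is near $x$, the inserted states are held briefly, and the other holding times change little. This event has positive probability, and there are finitely many pairs $(i,i')$.
\end{proof}

The next lemma is a local minorization of the kind proved in \cite{BH,BLMZ}. The use of an equilibrium to gain the time direction follows \cite{BHS}.

\begin{lemma}\label{minor}
Assume the bracket condition on $\Sigma$. For each $x\in\Sigma$ there are an open neighborhood $U$ of $x$ in $\Sigma$, a nonempty open set $O$, a nonempty open interval $\mathcal T\subset(0,\infty)$, and $\delta>0$ such that
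$$
P_t\big((z,i),\,\cdot\times\{i'\}\big)\geq\delta\,\Leb(\,\cdot\cap O)\qquad\text{for all } z\in U,\ t\in\mathcal T,\ i,i'\in I .
$$
In particular, $O\subset\mathcal R(z)$ for every $z\in U$.
\end{lemma}
\begin{proof}
Let $\widetilde{\mathcal F}$ be the Lie algebra generated by the fields $(F_{\mu_\pm},1)$ on $(\mathcal H\cap V)\times\R$. Its dimension at $(z,s)$ does not depend on $s$. The bracket condition holds on a connected open neighborhood of $\Sigma$, so by (F4) and (F2) this dimension is the same for all $z\in\Sigma$. By Brouwer's theorem, $F_{\mu_+}$ has a zero $z_0\in\Sigma$. The space $\widetilde{\mathcal F}(z_0,0)$ contains $(0,1)$ and projects onto $\mathcal F(z_0)$. The common dimension is therefore $m$.

By (F3), a map of the form
$$
\Psi(t_1,\dots,t_m)=\big(\Phi^{\sigma_m}_{t_m}\cdots\Phi^{\sigma_1}_{t_1}(x),\ t_1+\dots+t_m\big),
$$
where $\Phi^\pm$ is the flow of $F_{\mu_\pm}$, has an invertible derivative at some $t^0\in(0,\infty)^m$. Consecutive signs differ, since otherwise two partial derivatives would coincide. Complete the sequence of states to an itinerary from $i$ to $i'$, and let $s$ be the vector of inserted holding times. For $(z,s)$ near $(x,0)$, the map from $(t_1,\dots,t_m)$ to the endpoint and total duration is $C^1$-close to $\Psi$. By the inverse function theorem it sends a fixed ball about $t^0$ diffeomorphically, with bounded derivative, onto a set containing a fixed neighborhood $O\times\mathcal T$ of $\Psi(t^0)$. One neighborhood serves for all pairs $(i,i')$.

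Now fix the total duration $t\in\mathcal T$. The density of the holding times is bounded below. Changing variables to the endpoint for each small $s$, and then integrating over $s$, gives the inequality. The last claim holds because $\mathcal R(z)$ is closed and the process started at $z$ never leaves it.
\end{proof}

\begin{prop}\label{ergodic}
Assume the bracket condition on $\Sigma$. Then the following hold for the process \eqref{process} on $\Sigma\times I$.
\begin{enumerate}[(i)]
\item The set $\Sigma$ contains finitely many minimal traps $\Gamma_1,\dots,\Gamma_\kappa$, and each has nonempty interior.
\item Each $\Gamma_\ell\times I$ carries exactly one invariant measure $\nu_\ell$. It is absolutely continuous and its support is $\Gamma_\ell\times I$. Every invariant measure is a convex combination of $\nu_1,\dots,\nu_\kappa$.
\item Let $\tau$ be the first time that $x(t)\in\bigcup_\ell\Gamma_\ell$, and let $h_\ell(x,i)=P_{x,i}\big(\tau<\infty,\ x(\tau)\in\Gamma_\ell\big)$. The functions $h_\ell$ are continuous, and there are $C,\gamma>0$ such that, for all $(x,i)\in\Sigma\times I$ and $t\geq0$,
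$$
P_{x,i}(\tau>t)+\Big\|P_t\big((x,i),\cdot\big)-\sum_{\ell=1}^\kappa h_\ell(x,i)\,\nu_\ell\Big\|_{TV}\leq Ce^{-\gamma t}.
$$
\item Suppose that, for some $\mu\in[\mu_-,\mu_+]$, one point $\hat a$ lies in the $\omega$-limit set under $F_\mu$ of every point of a dense subset of $\Sigma$. Then $\kappa=1$.
\end{enumerate}
\end{prop}
\begin{proof}
Cover $\Sigma$ by finitely many of the sets $U$ of Lemma \ref{minor}. A trap that meets $U$ contains the corresponding $O$, so each $U$ meets at most one minimal trap. This proves (i). Under the assumption of (iv), each $\Gamma_\ell$ contains a point of the dense subset, and hence contains $\hat a$ by Lemma \ref{reach}. The $\Gamma_\ell$ are disjoint, so (iv) follows.

Fix a minimal trap $\Gamma$ and a point $x\in\Gamma$, and take $U,O,\mathcal T$ from Lemma \ref{minor}. The set
$$
\Theta=\Big\{t>0:\ \inf_{z\in U,\,i\in I}P_t\big((z,i),U\times I\big)>0\Big\}
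$$
is closed under addition. A point $w\in O$ lies in $\Gamma$, so $x\in\mathcal R(w)$. Lemma \ref{minor}, followed by Lemma \ref{reach} at $w$, shows that $\Theta$ contains a translate of $\mathcal T$. Hence $\Theta$ contains a half-line.

By Lemma \ref{reach} and compactness, $\Gamma$ is covered by finitely many sets, from each of which $U$ is reached at a fixed time with probability bounded below. Adding elements of $\Theta$ makes these times equal. One more use of Lemma \ref{minor} gives $t_0,\delta_0>0$ with
$$
P_{t_0}\big((z,i),\,\cdot\times\{i'\}\big)\geq\delta_0\,\Leb(\,\cdot\cap O)\qquad\text{for all }z\in\Gamma,\ i,i'\in I .
$$
This is Doeblin's condition. It yields a unique invariant measure $\nu$ on $\Gamma\times I$, and exponential convergence to $\nu$ in total variation, uniformly on $\Gamma\times I$.

For a fixed path of $r$, the map $x(0)\mapsto x(t)$ is a diffeomorphism onto its image, so $P_t$ preserves absolute continuity. The absolutely continuous part of $\nu$ therefore satisfies $\nu^{ac}P_t\leq\nu^{ac}$, with equality because the masses agree. It is nonzero by the last display, so uniqueness gives $\nu=\nu^{ac}$. Lemma \ref{reach}, applied at a point of the support of $\nu$, shows that the support is all of $\Gamma\times I$.

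Every $\mathcal R(x)$ contains the interior of some $\Gamma_\ell$, and the process never leaves $\bigcup_\ell\Gamma_\ell$. Lemma \ref{reach} and compactness thus give $t_1,\delta_1>0$ with $P_{x,i}(\tau\leq t_1)\geq\delta_1$ for all $(x,i)$. So $\tau$ has a uniform exponential tail. Splitting according to whether $\tau\leq t/2$, and using the strong Markov property, gives the estimate in (iii).

If $f$ is continuous, equal to $1$ on $\Gamma_\ell$ and to $0$ on the other minimal traps, then $P_tf\to h_\ell$ uniformly. Hence $h_\ell$ is continuous. Finally, integrating the estimate against any invariant measure $\nu$ gives $\nu=\sum_\ell\big(\int h_\ell\,d\nu\big)\nu_\ell$.
\end{proof}

\subsection{The Inequality Case}\label{inequality}

In this subsection $A$ is strongly connected. The assumption $V_*=\R^n$, which is the network form of $b_1\neq b_2$, is not needed until Theorem \ref{main}.

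It is convenient to leave the simplex, and to allow $x\in\C^n$ and $\e\in\C$. Let $\mathcal L_\e$ be the complex Lie algebra generated by $G_0$, $G_1$, and the field $E(x)=x$, and put
$$
\rho_\e(x)=\dim_\C\mathcal L_\e(x).
$$
The iterated brackets are polynomial in $(\e,x)$, homogeneous in $x$, and have real coefficients. For real $\e$ and $x$, the number $\rho_\e(x)$ can therefore be computed from the real Lie algebra. The plan is to bound it below at the single point $B^{-1}\one$ for small $\e\neq0$, and then to extend the bound to every $x\neq0$ and all but finitely many $\e$.

Where no coordinate vanishes, use the variable $y=x^{-1}$. The fields $-E$, $-G_0$, and $-G_1$ become, respectively,
\begin{equation}\label{yfields}
y,\qquad \one+\e\,y\circ Ay^{-1},\qquad H(y)+\e\,y^2\circ M^T\big(y^{-1}\circ Ay^{-1}\big),
\end{equation}
where $H(y)=y^2\circ M^Ty^{-2}$. The first lemma shows that, in this variable, the integral manifold through $B^{-1}\one$ tends to a linear subspace as $\e\to0$. It also records the equations for the first-order correction.

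\begin{lemma}\label{limit}
There is a subspace $K\subset\R^n$ containing $\one$ such that $\rho_\e(B^{-1}\one)=\dim K$ for all small real $\e\neq0$. Moreover, there is an analytic map $\eta$ from a neighborhood of $\one$ in $K$ to $K^\perp$ such that, on this neighborhood,
\begin{align}
H(y)&\in K,\label{e0}\\
D\eta(y)\,y&=\eta(y),\label{e1}\\
D\eta(y)\,\one&\equiv y\circ Ay^{-1},\label{e2}\\
D\eta(y)\,H(y)&\equiv DH(y)\,\eta(y)+y^2\circ M^T\big(y^{-1}\circ Ay^{-1}\big),\label{e3}
\end{align}
where $\equiv$ denotes equality modulo $K$.
\end{lemma}
\begin{proof}
The field $E-G_0$ belongs to $\mathcal L_\e$ and reads $\dot y=\one-y+\e\,y\circ Ay^{-1}$. It vanishes at $y_\e=(B^{-1}\one)^{-1}$, which is analytic in $\e$ near $0$, with $y_0=\one$. In terms of $u=y-y_\e$ it is $\dot u=Ju+R(u)$, where $\|J+\Id\|=O(|\e|)$ and $|R(u)|=O(|\e||u|^2)$ for complex $|u|\leq1/2$. Hence, for small complex $\e$, $|u(0)|\leq1/2$, and $t\geq0$,
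\begin{equation}\label{sink}
|u(t)|\leq e^{-3t/4}|u(0)|,\qquad \|e^{tJ}\|\leq e^{-3t/4},\qquad \|e^{-tJ}\|\leq e^{5t/4}.
\end{equation}
The classical formula for the Poincar\'e linearization,
$$
\psi_\e\big(u(0)\big)=\lim_{t\to\infty}e^{-tJ}u(t)=u(0)+\int_0^\infty e^{-tJ}R\big(u(t)\big)\,dt ,
$$
therefore converges uniformly and is holomorphic in $(\e,u(0))$. It is real for real arguments, and it satisfies $\psi_\e(0)=0$, $D\psi_\e(0)=\Id$, and $\psi_0(u)=u$. In the coordinate $w=\psi_\e(u)$ the flow is $w\mapsto e^{tJ}w$. For small $\e$ the inverse $\psi_\e^{-1}$ is defined on a fixed ball $\Omega$ about $0$, and is jointly analytic.

From now on all variables are real. Let $K_\e$ be the value of the real Lie algebra at $y_\e$, in the variable $y$. Choose brackets whose values at $y_\e$ are independent for some $\e$ in a small interval about $0$, with as many brackets as possible. Their exterior product is analytic in $\e$ and not identically zero, so it equals $\e^s\omega(\e)$ with $\omega(0)\neq0$. Thus $\dim K_\e$ is constant for small $\e\neq0$, and $\omega$ extends $\e\mapsto K_\e$ to an analytic curve in the Grassmannian. Let $K$ be the value of this curve at $0$, and redefine $K_0=K$.

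Fix a small $\e\neq0$, and let $\mathcal N$ be the integral manifold through $w=0$. Its tangent space there is $K_\e$. Near $0$ it is forward invariant under $e^{tJ}$, so $K_\e$ is invariant under $J$. For small $w\in\mathcal N$, the estimates \eqref{sink} give
$$
\operatorname{dist}(w,K_\e)\leq e^{5t/4}\operatorname{dist}(e^{tJ}w,K_\e)\leq Ce^{5t/4}|e^{tJ}w|^2\leq Ce^{-t/4}|w|^2\longrightarrow0 .
$$
So $\mathcal N$ coincides with $K_\e$ near $0$. The three fields \eqref{yfields}, written in the coordinate $w$, are then tangent to $K_\e$ near $0$, and by analyticity on all of $K_\e\cap\Omega$. By continuity the same holds at $\e=0$.

The fields are therefore tangent to each member of the analytic family $y_\e+\psi_\e^{-1}(K_\e\cap\Omega)$. At $\e=0$ this manifold is $\one+(K\cap\Omega)$, and tangency of the first field at $\one$ gives $\one\in K$. Near $\one$ the family can thus be written as a family of graphs over $K$,
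$$
\{y+\e\,\eta(y)+O(\e^2)\},\qquad y\in K,\quad\eta(y)\in K^\perp .
$$
If a field $X^0+\e X^1$ is tangent to these graphs, the terms of order zero and one in $\e$ give
$$
X^0(y)\in K,\qquad D\eta(y)X^0(y)\equiv DX^0(y)\eta(y)+X^1(y).
$$
Substituting the three fields \eqref{yfields} gives \eqref{e0}--\eqref{e3}.
\end{proof}

These equations are very restrictive. The relation \eqref{e0} forces $K$ to come from a partition, and the equations for $\eta$ can be solved only when that partition is equitable.

\begin{lemma}\label{balanced}
The subspace $K$ is balanced. In particular, $\dim K\geq\dim V_*$.
\end{lemma}
\begin{proof}
Put two types in the same class if their coordinates agree on all of $K$. Write $v_S$ for the value of a class-constant vector $v$ on the class $S$. The vectors with distinct values on distinct classes are dense in $K$. Set $\beta^S=M^T\one_S$ and $c=M^T\one=\sum_S\beta^S$.

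\smallskip\noindent\emph{Step 1: $K$ consists of all class-constant vectors, and $M^TK\subset K$.}
The relation \eqref{e0} is rational in $y$, so it holds for every $y\in K$ with nonzero coordinates. Since $\one\in K$, for $y\in K$ and all but finitely many $t$ the space $K$ contains
$$
H(y+t\one)=\sum_S\beta^S\circ\Big(\one+\frac{y-y_S\one}{y_S+t}\Big)^2 .
$$
When the $y_S$ are distinct, the functions $1$, $(y_S+t)^{-1}$, and $(y_S+t)^{-2}$ of $t$ are linearly independent. Hence $K$ contains $c$, $\beta^S\circ(y-y_S\one)$, and $\beta^S\circ(y-y_S\one)^2$. By density this is true for every $y\in K$. With $K^S=\{v\in K:v_S=0\}$, polarization gives
\begin{equation}\label{closure}
\beta^S\circ v\in K^S,\qquad\beta^S\circ v\circ w\in K^S\qquad\text{for all }v,w\in K^S .
\end{equation}
Choose $v\in K^S$ with distinct values on distinct classes. It vanishes only on $S$, so the first relation shows that $\beta^S$ is constant on each class other than $S$. This holds for every $S$, so $\beta^S=c-\sum_{S'\neq S}\beta^{S'}$ is constant on $S$ too. Thus $M^T$ preserves the class-constant vectors.

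If there is one class, then $K=\R\one$ and the step is complete. Otherwise fix a class $T$. By strong connectivity there is a class $S\neq T$ with $\beta^S_T>0$. Take $v\in K^S$ as above. By \eqref{closure}, $K$ contains $f(\beta^S,\beta^S\circ v)\circ v$ for every polynomial $f$ in two variables, applied coordinatewise. The pair $(\beta^S_T,\beta^S_Tv_T)$ differs from the corresponding pair of every other class, and $v_T\neq0$. Interpolation gives $\one_T\in K$.

As a consequence, congruences modulo $K$ are preserved by $M^T$ and by coordinatewise multiplication with elements of $K$.

\smallskip\noindent\emph{Step 2: $Av\equiv d\circ v$ for $v\in K$, and $\eta$ is linear with $\eta(\one)\equiv d$.}
Differentiating \eqref{e1} at $\one$ in a direction $v\in K$ gives $D^2\eta(\one)[\one,v]=0$. Differentiating \eqref{e2} in the same way gives $D^2\eta(\one)[\one,v]\equiv d\circ v-Av$. This proves the first claim.

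For $y\in K$ near $\one$ we have $y^{-1}\in K$, so $Ay^{-1}\equiv d\circ y^{-1}$, and \eqref{e2} becomes $D\eta(y)\one\equiv d$. Subtracting this from \eqref{e1} gives $D\eta(y)(y-\one)\equiv\eta(y)-d$. Compare Taylor series at $\one$. The constant terms give $\eta(\one)\equiv d$. The term of degree $p$ in $\eta$ is multiplied by $p$ on the left, so it vanishes for $p\geq2$. Thus $\eta$ is affine, and by \eqref{e1} it is linear. Extend it linearly to $K$.

\smallskip\noindent\emph{Step 3: $\eta(y)\equiv d\circ y$.}
With one class this follows from Step 2, so suppose there are several. Equation \eqref{e3} now reads
\begin{equation}\label{e4}
\eta\big(H(y)\big)\equiv2\,y\circ\eta(y)\circ M^Ty^{-2}-2\,y^2\circ M^T\big(y^{-3}\circ\eta(y)\big)+y^2\circ M^T\big(y^{-2}\circ d\big).
\end{equation}
Being rational, it holds for every positive $y\in K$. Let $y$ equal $s$ on a class $S$ and $1$ elsewhere, and let $s\to\infty$. Then $H(y)=\alpha s^2\one_S+O(1)$, where $\alpha=\sum_{S'\neq S}\beta^{S'}_S$ is positive by strong connectivity. The left side of \eqref{e4} is $\alpha s^2\eta(\one_S)+O(1)$, while the coordinates of the right side outside $S$ are $O(s)$. The two sides differ by a class-constant vector, so $\eta(\one_S)$ is constant on every class other than $S$. Since this holds for every $S$,
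$$
\eta(\one_S)\equiv\one_S\circ\eta(\one_S)\equiv\one_S\circ\sum_{S'}\eta(\one_{S'})=\one_S\circ\eta(\one)\equiv\one_S\circ d .
$$

\smallskip\noindent\emph{Step 4: $d\in K$.}
At $y=\one$ we have $H(\one)=c$, and \eqref{e4} becomes $d\circ c\equiv2\,d\circ c-M^Td$. That is, $\Lambda d\in K$, where $\Lambda v=c\circ v-M^Tv$. The matrix $-\Lambda$ is the generator of an irreducible Markov chain, so $0$ is an algebraically simple eigenvalue, with eigenvector $\one$. Since $\Lambda K\subset K$ and $\one\in K$, the map induced by $\Lambda$ on $\R^n/K$ is invertible. Hence $d\in K$.

For $v\in K$ it follows that $Av\equiv d\circ v\equiv0$ and $A^Tv=M^T(d\circ v)\in K$. So $K$ is balanced.
\end{proof}

So far the rank is controlled at one point and for weak coupling. The next lemma removes both restrictions, and this is where complex values are needed.

\begin{lemma}\label{global}
There is a finite set $\mathcal E\subset\C$, depending only on $A$, such that $\rho_\e(x)\geq\dim V_*$ for all $\e\notin\mathcal E$ and all $x\in\C^n\setminus\{0\}$.
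\end{lemma}
\begin{proof}
Let $Z_\e=\{x\in\C^n:\rho_\e(x)<\dim V_*\}$. This is a closed complex cone, and by (F2) it is invariant under the local flows of $\mathcal L_\e$. It is defined by the vanishing of minors that are polynomial in $\e$ and homogeneous in $x$. The projection $\C\times\mathbb P^{n-1}(\C)\to\C$ takes Zariski closed sets to Zariski closed sets, by the main theorem of elimination theory \cite{Mu}. Hence $\mathcal E=\{\e:Z_\e\neq\{0\}\}$ is finite or equal to $\C$.

Suppose $\mathcal E=\C$. Let $Z$ be the set of limits of sequences $x_s\in Z_{\e_s}$ with real $\e_s\neq0$ and $\e_s\to0$. It is a complex cone, and by compactness it contains a unit vector. By continuous dependence on $\e$, it is invariant under the local flows of the fields $x^2$, $M^Tx^2$, and $x-x^2$, which are $G_0$, $G_1$, and $E-G_0$ at $\e=0$.

Choose $x\in Z$ whose support $S$ is as large as possible. If $S$ is not the set of all types, strong connectivity gives $j\notin S$ with $\sum_{k\in S}M_{kj}>0$. Along the flow of $x^2$ the support remains $S$, and
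$$
\big(M^Tx(t)^2\big)_j=\sum_{k\in S}M_{kj}\,(x_k^{-1}-t)^{-2}.
$$
This rational function is asymptotic to $t^{-2}\sum_{k\in S}M_{kj}$ at infinity, so it is nonzero at some small real $t$. Following $M^Tx^2$ briefly from that point makes the $j$th coordinate nonzero and enlarges the support, a contradiction. So no coordinate of $x$ vanishes.

After multiplying $x$ by a complex number of modulus one, assume that no coordinate of $y=x^{-1}$ is a negative real number. The orbit of the field $x-x^2$ is $y(t)=\one+e^{-t}(y-\one)$. It avoids the coordinate hyperplanes and tends to $\one$. Hence $Z$ contains a point with $|y-\one|<1/4$. There are then arbitrarily small real $\e\neq0$ for which $Z_\e$ contains a point with $|y-y_\e|<1/2$. By \eqref{sink} the orbit of that point under $E-G_0$ tends to $y_\e$, so $B^{-1}\one\in Z_\e$. This contradicts Lemmas \ref{limit} and \ref{balanced}.
\end{proof}

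\begin{prop}\label{bracket}
For every coupling strength $\e\notin\mathcal E$, the bracket condition holds on $\Delta\cap V_*$.
\end{prop}
\begin{proof}
Let $x\in\Delta\cap V_*$, and let $\mathcal N\subset\mathcal H$ be an integral manifold of $\mathcal F$ through $x$. The cone $\{\lambda z:\lambda>0,\ z\in\mathcal N\}$ is a manifold of dimension $\dim\mathcal F(x)+1$. The field $E$ is tangent to it. So are $G_0$ and $G_1$, because $G_\sigma(\lambda z)=\lambda^2\big(F_\sigma(z)+\phi(z)z\big)$ for $\sigma=0,1$. All their brackets are then tangent as well, and
$$
\dim\mathcal F(x)+1\geq\rho_\e(x)\geq\dim V_* .
$$
The reverse inequality holds because the fields $F_\mu$ are tangent to $\mathcal H\cap V_*$.
\end{proof}

The main theorem now follows.

\begin{thm}\label{main}
Let $A$ be a strongly connected network on $n\geq2$ types with no nontrivial equitable partition. There is a finite set $\mathcal E$, depending only on $A$, with the following property. For every coupling strength $\e\notin\mathcal E$, all mutation rates $\mu_1,\dots,\mu_N\in[0,1]$ that are not all equal, and every irreducible generator $Q$, statements (i)--(iv) of Proposition \ref{ergodic} hold on the whole simplex $\Delta$.

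In particular, the process \eqref{process} has finitely many ergodic measures, they are absolutely continuous, and their number and supports do not depend on $Q$. If in addition $F_\mu$ has a globally attracting equilibrium for some $\mu\in[\mu_-,\mu_+]$, then the invariant measure $\nu$ is unique, and for some $C,\gamma>0$,
$$
\sup_{(x,i)\in\Delta\times I}\big\|P_t\big((x,i),\cdot\big)-\nu\big\|_{TV}\leq Ce^{-\gamma t}\qquad\text{for all }t\geq0 .
$$
\end{thm}
\begin{proof}
Here $V_*=\R^n$, so Proposition \ref{bracket} gives the bracket condition on $\Delta$, and Proposition \ref{ergodic} applies. The ergodic measures are the $\nu_\ell$, and the sets $\Gamma_\ell$ are defined without reference to $Q$.
\end{proof}

By (iv), uniqueness also holds when $F_\mu$ has a limit cycle that attracts a dense set of initial conditions. The conclusion of \cite{V} raises the possibility that one initial condition leads to different outcomes with positive probabilities. In the setting of the theorem this happens exactly when $\kappa\geq2$.

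\begin{cor}\label{count}
Let $A$ and $\e$ be as in Theorem \ref{main}. The number $\kappa$ does not increase when $[\mu_-,\mu_+]$ is enlarged, and $\kappa\geq n$ when $\mu_+$ is small enough. If $\kappa\geq2$, then for each $i$ there is a nonempty open set of $x\in\Delta$ on which $0<h_1(x,i)<1$.
\end{cor}
\begin{proof}
By Lemma \ref{reach}, the minimal traps for a larger interval are disjoint traps for a smaller one, which gives the first claim. The off-diagonal payoffs are less than $1$, so for small $\delta\in(0,1/2)$ the $j$th coordinate of $F_0(x)$, namely $x_j\sum_kx_k\big((Bx)_j-(Bx)_k\big)$, is positive on $\{x\in\Delta:x_j=1-\delta\}$. The same is true of $F_\mu$ for small $\mu$. The sets $\{x\in\Delta:x_j\geq1-\delta\}$ are then $n$ disjoint traps. Finally, $h_1(\cdot,i)$ is continuous on the connected set $\Delta$, and it equals $1$ on $\Gamma_1$ and $0$ on $\Gamma_2$.
\end{proof}

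\begin{re}
The hypotheses are typical. On any fixed strongly connected directed graph, almost every choice of positive edge weights has distinct row sums. The weights for which the bracket condition fails somewhere on $\Delta$ form a relatively closed set that meets almost every ray in finitely many points. Hence the conclusions hold for Lebesgue-almost every payoff matrix on that graph. The theorem also applies to unweighted graphs: the proportion of simple graphs on $n$ nodes that are connected and have no nontrivial equitable partition tends to one, by \cite{BES}.
\end{re}

\begin{re}\label{exception}
The exceptional set cannot be omitted. Take
$$
B=\begin{pmatrix}1&5/6&0\\1/10&1&1/5\\0&1/2&1\end{pmatrix},\qquad x^*=\tfrac16(1,3,2).
$$
The network is strongly connected and has distinct row sums. However, $Bx^*=\frac7{12}\one$ and $M^Tx^*=x^*$, so $F_\mu(x^*)=0$ for every $\mu$. Thus $\{x^*\}\times I$ carries a singular invariant measure.
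\end{re}

There are no exceptional values in the following family, which contains the inequality case of \cite{V}. The last statement is an $n$-type form of the observation in \cite[Remark 3.16]{V} that switching favors the type with the larger cross payoff.

\begin{prop}\label{rows}
Suppose $B_{jk}=b_j$ for all $k\neq j$, where $0<b_1<\dots<b_n<1$. Then the bracket condition holds on $\Delta$, so Proposition \ref{ergodic} applies. If $\mu_-\leq\frac{n-1}n\leq\mu_+$, then $\kappa=1$. If $\kappa=1$ and $\mu_+\leq\frac{n-1}n$, then $x_1(t)\leq\dots\leq x_n(t)$ for all $t\geq\tau$.
\end{prop}
\begin{proof}
Put $\bar x=\one/n$, $b=(b_1,\dots,b_n)$, and $\theta=1-\frac{n\mu}{n-1}$. On $\mathcal H$,
$$
G_0(x)=b\circ x+(\one-b)\circ x^2,\qquad F_\mu(x)=\theta\big(G_0(x)-\phi(x)\bar x\big)+\phi(x)(\bar x-x).
$$
When $\theta=0$, every orbit in $\Delta$ converges to $\bar x$ along a segment, since $\phi>0$. By (F2) it suffices to check the bracket condition at $\bar x$. Near $\bar x$, the integral manifold through $\bar x$ contains the segment from each of its points to $\bar x$. It is therefore an open piece of $\bar x+W$, where $W=\mathcal F(\bar x)$. Tangency of $F_0$ gives $G_0(\bar x+w)\in W+\R\one$ for small $w\in W$. The constant and linear terms in $w$ show that $W+\R\one$ contains $b$ and $(1-\frac2n)\,b\circ w$ for all $w\in W$. For every $n\geq2$ it follows that $W+\R\one$ contains $\one,b,\dots,b^{n-1}$. These vectors span $\R^n$ because the $b_j$ are distinct, so $\dim W=n-1$.

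The second claim is Proposition \ref{ergodic}(iv) with $\hat a=\bar x$. For the third, let $\theta\geq0$ and $z=x_{j+1}-x_j$. Along an orbit of $F_\mu$,
$$
\dot z=\theta(b_{j+1}-b_j)x_{j+1}(1-x_{j+1})+\Big(\theta\big[b_j+(1-b_j)(x_j+x_{j+1})\big]-\phi(x)\Big)z .
$$
The first term is nonnegative, so the inequality $z\geq0$ is preserved. The set $\{x\in\Delta:x_1\leq\dots\leq x_n\}$ is thus a trap, and it contains the only minimal trap.
\end{proof}

The setting of \cite{V} is $n=N=2$ and, say, $b_1<b_2$. There $F_{\mu_2}$ has a globally attracting zero $\hat a$, and $F_{\mu_1}$ has three zeros $a_1,a_2,a_3$, with $a_1<\hat a<a_2<a_3$ in the coordinate $x_1$.

\begin{cor}\label{two}
In this setting, for all $q_{12},q_{21}>0$, the process has a unique invariant measure and converges to it exponentially fast in total variation, uniformly in the initial condition. It enters $[a_1,\hat a]$ at a time with an exponential tail and never leaves. In particular it is not recurrent in any subinterval of $(a_2,a_3)$, contrary to \cite[Proposition 3.17]{V}.
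\end{cor}
\begin{proof}
Propositions \ref{rows} and \ref{ergodic}(iv) give $\kappa=1$. At each endpoint of $[a_1,\hat a]$ one field vanishes and the other points inward. This interval is therefore a trap, and it contains $\Gamma_1$. Now apply Proposition \ref{ergodic}(iii).
\end{proof}

\subsection{The Case of Equality}\label{equality}

When there is a nontrivial equitable partition, a population with equal frequencies within each class keeps those equalities in every environment. This rules out absolute continuity of all invariant measures, although the previous description remains valid on the smaller simplex.

\begin{thm}\label{equal}
Let $A$ be strongly connected with $V_*\neq\R^n$. For every coupling strength, the process \eqref{process} has an invariant measure that is singular with respect to Lebesgue measure on $\Delta$. For all but finitely many coupling strengths, statements (i)--(iv) of Proposition \ref{ergodic} hold on $\Sigma=\Delta\cap V_*$.
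\end{thm}
\begin{proof}
The set $\Delta\cap V_*$ is nonempty, compact, forward invariant, and Lebesgue-null in $\Delta$. The process is Feller, so the Krylov--Bogolyubov theorem gives an invariant measure on $(\Delta\cap V_*)\times I$. The second claim follows from Propositions \ref{bracket} and \ref{ergodic}.
\end{proof}

\begin{cor}\label{iff}
Let $A$ be any network. Fix an irreducible generator $Q$ and mutation rates that are not all equal. The following are equivalent.
\begin{enumerate}[(a)]
\item The network is strongly connected and has no nontrivial equitable partition.
\item For all but finitely many coupling strengths, every invariant measure of \eqref{process} is absolutely continuous.
\item For at least one coupling strength, every invariant measure of \eqref{process} is absolutely continuous.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem \ref{main} shows that (a) implies (b), and (b) implies (c). If $A$ is not strongly connected, some nonempty proper set of types has no outgoing edge. The face of $\Delta$ spanned by these types is invariant, and so it carries a singular invariant measure. Together with Theorem \ref{equal}, this shows that (c) implies (a).
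\end{proof}

\begin{re}
Independence from the transition rates can also fail in the case of equality. Let $n=N=2$, $b_1=b_2=b$, and $\mu_1<\mu_c=(1-b)/4<\mu_2$. The variable $z=\sqrt{(1-b)/2}\,(2x_1-1)$ satisfies $\dot z=2(\mu_c-\mu)z-z^3$, which is the pitchfork normal form. By \cite[Theorem 3.1]{HK} there are three ergodic measures if $(q_{21}\mu_1+q_{12}\mu_2)/(q_{12}+q_{21})<\mu_c$, and only one otherwise.
\end{re}

\section{Conclusions}
On a strongly connected network with no nontrivial equitable partition, and outside finitely many coupling strengths, random changes of the single mutation parameter spread the population in every direction of the simplex. The possible long-run regions are then fixed by the payoffs and the two extreme mutation rates. The transition rates affect only the probabilities of reaching these regions, the densities on them, and the speed of convergence. For two types with unequal payoffs and mutation rates on both sides of the bifurcation there is one such region, so a long stay near the other equilibrium, as in the simulations of \cite{V}, is transient.

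Two questions are not settled here. The proof shows that $\mathcal E$ is finite but does not list its elements. Also, in the case of equality with $n\geq3$, trajectories that start outside $V_*$ are not classified. The two-type example shows that such a classification would in general have to involve the transition rates.

\end{document}
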